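# Near-Optimal Replicable Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning algorithm is $\rho$-replicable if two runs that share a random seed, but interact with the environment independently, return the same policy with probability at least $1-\rho$. For linear Markov decision processes of dimension $d$ and horizon $H$, Eaton et al. (2025) gave a replicable algorithm that finds an $\varepsilon$-optimal policy in $\tilde O(d^{56}H^{62}/(\rho^2\varepsilon^{44}))$ episodes. We reduce this to $\tilde O(d^2H^4/(\rho^2\varepsilon^2)+d^3H^5/\varepsilon^2)$ and prove that $\Omega(d^2H^4/(\rho^2\varepsilon^2))$ episodes are necessary. For $\rho\le (dH)^{-1/2}$, this determines the sample complexity in all four parameters up to logarithmic factors. The algorithm attaining this bound takes exponential time. We also give a polynomial-time algorithm that uses $\tilde O(d^6H^8/(\rho^2\varepsilon^2))$ episodes.

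## 1 Introduction

Retraining a reinforcement learning (RL) agent often changes the policy it learns, even when the code and the environment stay fixed [HIB+18]. This makes a trained policy hard to audit, since whoever repeats the training ends up inspecting a different object. Exploration adds to the difficulty, because early noise decides which data the agent collects later.

Impagliazzo et al. [ILPS22] proposed a guarantee that rules out such variation. Once its seed is fixed, a *replicable* algorithm returns the same output on fresh data with high probability. Replicable RL was first studied in tabular Markov decision processes (MDPs) [EHKS23, KVYZ23], where Hopkins et al. [HLYY25] showed that exploration adds little cost. Eaton et al. [EHK+25] then treated linear MDPs. Their main theorem (Theorem 4.2 there) gives a polynomial bound of very high degree, and they ask whether the efficiency of the tabular setting carries over. We know of no later improvement of their bound.

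This paper shows that it does, under the same assumptions. Our contributions are the following.

1. We give a replicable algorithm whose $\rho$-dependent cost is quadratic in $d$, as is the cost of non-replicable learning (Theorem 4.1).
2. We give a polynomial-time replicable algorithm with optimal dependence on $\varepsilon$ and $\rho$, up to logarithms (Theorem 4.2).
3. We prove a lower bound that matches the first result for $\rho\le(dH)^{-1/2}$ (Theorem 4.3). The two bounds also settle the tabular problem for small $\rho$ (Corollary 4.4).

| Result | Episodes | Polynomial time |
|---|---|---|
| [EHK+25] | $\tilde O\big(d^{56}H^{62}/(\rho^2\varepsilon^{44})\big)$ | yes |
| Theorem 4.1 | $\tilde O\big(d^2H^4/(\rho^2\varepsilon^2)+d^3H^5/\varepsilon^2\big)$ | no |
| Theorem 4.2 | $\tilde O\big(d^6H^8/(\rho^2\varepsilon^2)\big)$ | yes |
| Theorem 4.3 | $\Omega\big(d^2H^4/(\rho^2\varepsilon^2)\big)$ | applies to every algorithm |

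Both algorithms return a single deterministic policy, whereas the guarantee of [EHK+25] is for a mixture. Following [HLYY25], we let exploration differ between runs and make only the output replicable.

## 2 Preliminaries

An episodic MDP $\mathcal M=\{\mathcal S,\mathcal A,R,P,H,q\}$ has a measurable state space $\mathcal S$ and a finite action set $\mathcal A$. An episode starts at $s_1\sim q$. At step $h\in[H]$ the agent picks $a_h$, observes $R_h(s_h,a_h)$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The value of a policy is $V(\pi)=\mathbb E_\pi\sum_hR_h(s_h,a_h)$. A policy is $\varepsilon$-optimal if $V(\pi)\ge V^*-\varepsilon$, where $V^*=\max_\pi V(\pi)$. We write $Q_h^*,V_h^*$ for the optimal value functions and $P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$. Ties are broken in a fixed order.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $A\succeq0$ we write $\|x\|_A^2=x^\top Ax$ and denote the pseudoinverse by $A^+$. We use the convention $\|x\|^2_{A^+}=\infty$ for $x\notin\operatorname{range}(A)$, so that
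$$\|x\|_{A^+}^2=\inf\{t\ge0:xx^\top\preceq tA\}.$$
The letters $c,C$ denote absolute positive constants. The notation $\tilde O$ hides powers of $\log(dH/(\varepsilon\rho\delta))$.

### 2.1 Linear Markov decision processes

**Definition 2.1** ([YW19, JYWJ20]). The MDP $\mathcal M$ is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if there are unknown vectors $\theta_h$ and $\mathbb R^d$-valued measures $\mu_h$ such that
$$R_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle .$$

**Assumption 2.2.** Rewards lie in $[0,1]$, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

This is the normalization of [JYWJ20, EHK+25], with the condition on $\mu_h$ written in the form that their weight bound uses. It implies that every $f:\mathcal S\to[0,H]$ satisfies
$$R_h+P_hf=\langle\phi,w_h(f)\rangle,\qquad w_h(f):=\theta_h+\int f\,d\mu_h,\qquad\|w_h(f)\|\le2H\sqrt d. \tag{1}$$

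### 2.2 Replicability

**Definition 2.3** ([ILPS22, EHKS23, KVYZ23]). Let the seed $r$ contain all internal randomness of an algorithm. The algorithm is *$\rho$-replicable* if, on every MDP in the class considered, two runs with the same $r$ and independent environment randomness return the same output with probability at least $1-\rho$. The probability is over $r$ and both interactions.

Different subroutine calls use independent parts of $r$. All of our upper bounds on the number of episodes hold on every run.

## 3 Tools for replicable policy search

We develop three procedures. The first two combine into the sample-efficient algorithm, and the third underlies the polynomial-time one.

### 3.1 Evaluating many policies at once

Our first procedure estimates the values of a finite set $\mathcal C$ of deterministic Markov policies, at a cost polylogarithmic in $|\mathcal C|$. It does not need to be replicable. It explores by running random members of $\mathcal C$, and it accepts an estimate only when the data certify it.

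**Algorithm 1** (`Evaluate-All`). *Input:* $\mathcal C$, accuracy $\Delta$, failure probability $\delta$.

Set
$$L=\Big\lceil\log_2\frac{2|\mathcal C|}\delta\Big\rceil,\quad\gamma=\frac\Delta{4H},\quad z=\frac{\gamma^2}L,\quad n=\Big\lceil\frac{20dH}\gamma\Big\rceil,\quad m=\max\Big\{800dH^2,\Big\lceil\frac{82dH}{zn}\Big\rceil\Big\},\quad N=mn.$$
Start with $\mathcal U=\mathcal C$. Repeat the following for $L$ rounds, or until $\mathcal U$ is empty.

1. Collect $n$ *pilot* episodes and $N$ *main* episodes, each with an independent uniformly random policy from $\mathcal U$. Write $(s_{h,i},a_{h,i})$ for the pairs of main episode $i$ and $\phi_{h,i}$ for their features.
2. Let $\Gamma_h$ and $\Lambda_h$ be the sums of $\phi\phi^\top$ at step $h$ over the pilot and main episodes, respectively. Call $(s,a)$ *known at step $h$* if $\phi(s,a)\phi(s,a)^\top\preceq\Gamma_h$.
3. For each $\pi\in\mathcal U$, let $f_h(s)=\phi(s,\pi_h(s))$ if that pair is known at step $h$, and $f_h(s)=0$ otherwise. Starting from $\alpha_{0,i}=1/N$ and $Z_0=1/N$, compute for $h=1,\dots,H$
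$$\hat\psi_h=\sum_i\alpha_{h-1,i}f_h(s_{h,i}),\qquad\alpha_{h,i}=\hat\psi_h^\top\Lambda_h^+\phi_{h,i},\qquad Z_h=Z_{h-1}+\|\hat\psi_h\|^2_{\Lambda_h^+}.$$
4. If $Z_H\le z$ and $\sum_i\alpha_{H,i}\ge1-2\gamma$, set $\hat V(\pi)=\sum_{h=1}^H\sum_i\alpha_{h,i}R_h(s_{h,i},a_{h,i})$ and remove $\pi$ from $\mathcal U$.

Any policy left at the end gets $\hat V(\pi)=0$.

**Theorem 3.1.** *Let $\mathcal M$ be a linear MDP and $\Delta,\delta\in(0,1)$. Algorithm 1 uses*
$$O\Big(\frac{dH^3L^2}{\Delta^2}+\frac{d^2H^4L}{\Delta}\Big)$$
*episodes. With probability at least $1-\delta$, it satisfies $|\hat V(\pi)-V(\pi)|\le\Delta$ for all $\pi\in\mathcal C$.*

If the main episodes are revealed one step at a time, the estimation error is a martingale whose squared weights sum to at most $Z_H$. This justifies the test in step 4 without a covering argument. Exchangeability then shows that a random member of $\mathcal U$ passes the test with probability at least $1/2$. The proof is in Appendix A.

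### 3.2 Replicable policy selection

To select a policy from a finite class $\Pi$, we add shared random noise to the true values. Both runs then search for the exact maximizer of the perturbed values, which depends only on the MDP and the seed.

**Algorithm 2** (`R-Eliminate`). *Input:* $\Pi$, parameters $\varepsilon,\delta,\rho$, seed $r$.

1. Set $\ell=\log(2|\Pi|/\delta)$, $\sigma=\varepsilon/(2\ell)$ and $J=\lceil\log_2(64\ell/\rho)\rceil$. For $j\ge0$ set
$$t_j=2^{1-j}\ell,\qquad\Delta_j=\sigma t_j/8,\qquad K_j=1+8J(e^{t_j}-1)/\rho.$$
2. Use $r$ to draw independent $G(\pi)\sim\mathrm{Exp}(1)$ for $\pi\in\Pi$. Set $\mathcal C_0=\Pi$.
3. For $j=0,\dots,J-1$:
   - If $|\mathcal C_j|>K_j$, leave the loop.
   - Estimate all values in $\mathcal C_j$ to accuracy $\Delta_j$, with total failure probability $\delta/(2J)$. Use Algorithm 1 if $t_j\ge1$. Otherwise, average the returns of separate rollouts of each policy.
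   - Let $\mathcal C_{j+1}$ consist of the policies whose score $\hat V+\sigma G$ is within $2\Delta_j$ of the highest score in $\mathcal C_j$.
4. Return the first policy of the last set formed.

**Theorem 3.2.** *Let $\mathcal M$ be a linear MDP and $\Pi$ a finite set of deterministic Markov policies. Let $\varepsilon,\rho\in(0,1)$ and $0<\delta\le\rho/4$. Algorithm 2 is $\rho$-replicable, and with probability at least $1-\delta$ its output has value at least $\max_{\pi\in\Pi}V(\pi)-\varepsilon$. The number of episodes is at most*
$$\Big(\frac{H^2\ell^2}{\rho^2\varepsilon^2}+\frac{dH^3\ell^2}{\varepsilon^2}+\frac{d^2H^4\ell}{\varepsilon}\Big)\cdot\operatorname{polylog}(\ell/\delta).$$

In expectation, at most $e^t$ policies have a perturbed value within $\sigma t$ of the best. For $t\ge1$, the logarithm of the number of survivors therefore shrinks at the same rate as the required accuracy, and the two cancel in Theorem 3.1. The finest accuracy, of order $\rho\sigma$, is needed only when few policies remain. These can be run directly, so the first term has no factor $d$. The proof is in Appendix B.

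### 3.3 Replicable aggregation of regressions

The third procedure turns many independent confidence ellipsoids into one replicable point. For a positive definite $(d+1)\times(d+1)$ matrix $Y$ and $w\in\mathbb R^d$, write $Y[w]=(1,w^\top)Y(1,w^\top)^\top$. Completing the square gives $Y[w]=m_Y+\|w-c_Y\|^2_{A_Y}$. Define the Gaussian
$$\mathcal N_Y=\mathcal N\big(c_Y,\ (m_Y/d)A_Y^{-1}\big),$$
which does not change when $Y$ is rescaled. Given $B\ge2$, call $X$ *admissible* if $B^{-1}I\preceq X\preceq BI$.

**Algorithm 3** (`R-Aggregate`). *Input:* admissible $X_1,\dots,X_M$, parameters $B,\rho$, seed $r$.

1. Set $k=\lceil2\log B\rceil$, $\kappa=c\rho/d$ and $Y=I$.
2. Repeat $\big\lceil k\log\big(2k\log((d+1)B^2)/\kappa\big)\big\rceil$ times:
$$Y\leftarrow\frac1M\sum_{i=1}^M\operatorname{tr}(Y^{-1}X_i)^{1/k-1}X_i.$$
3. Return $w\sim\mathcal N_Y$, drawn one coordinate at a time by rejection sampling with the shared seed, as specified in Appendix C.

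**Theorem 3.3.** *Algorithm 3 runs in expected time polynomial in $d,M,B$ and $\log(1/\rho)$. It has the following properties.*

*(a) Fix inputs for which some $w^*$ satisfies $X_i[w^*]\le2$ for all $i$. With probability at least $1-\delta$ over $r$, the output satisfies $\min_iX_i[w]\le6\log(e/\delta)$.*

*(b) Let $M\ge Cd^3\rho^{-2}\log^2(B)\log(2d/\rho)$. For every distribution $\mathcal D$ on admissible matrices there is a function $w^\circ(\mathcal D,r)$ such that, on i.i.d. inputs from $\mathcal D$, the output equals $w^\circ(\mathcal D,r)$ with probability at least $1-\rho$.*

A plain average of the $X_i$ can be dominated by rare inputs. Step 2 is a matrix form of the Lewis-weight iteration [CP15]. It limits the influence of each input, and so the sample size depends only logarithmically on $B$. The proof is in Appendix C.

## 4 Replicable RL with linear function approximation

Throughout this section the learner has episodic access only.

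### 4.1 Replicable linear RL with near-optimal sample complexity

**Theorem 4.1 (Main theorem).** *Let $\varepsilon,\delta,\rho\in(0,1)$. There is a $\rho$-replicable algorithm that, on every linear MDP satisfying Assumption 2.2, returns an $\varepsilon$-optimal deterministic policy with probability at least $1-\delta$. The number of episodes is*
$$\tilde O\Big(\frac{d^2H^4}{\rho^2\varepsilon^2}+\frac{d^3H^5}{\varepsilon^2}\Big).$$

*Proof.* Let $\mathcal W$ consist of the points of $\frac{\varepsilon}{2H\sqrt d}\mathbb Z^d$ with norm at most $3H\sqrt d$. Let $\Pi$ consist of the greedy policies $\pi_h(s)=\arg\max_a\langle\phi(s,a),w_h\rangle$ with $w_1,\dots,w_H\in\mathcal W$. Then $\log|\Pi|\le dH\log(1+12dH^2/\varepsilon)$.

By (1), for each $h$ some $w_h\in\mathcal W$ satisfies $|\langle\phi,w_h\rangle-Q_h^*|\le\varepsilon/(4H)$ everywhere. The corresponding policy has $V_h^*(s)-Q_h^*(s,\pi_h(s))\le\varepsilon/(2H)$ for all $s$ and $h$. It is $\varepsilon/2$-optimal by the telescoping identity
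$$V^*-V(\pi)=\sum_h\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]. \tag{2}$$
Run Algorithm 2 on $\Pi$ with accuracy $\varepsilon/2$ and failure probability $\min\{\delta,\rho/4\}$. Here $\ell=\tilde O(dH)$, so the three terms of Theorem 3.2 become $d^2H^4/(\rho^2\varepsilon^2)$, $d^3H^5/\varepsilon^2$ and $d^3H^5/\varepsilon$. The last is at most the second. ∎

### 4.2 Replicable linear RL in polynomial time

To avoid enumerating policies, we run a non-replicable explorer many times and aggregate the resulting regressions. The explorer is a variant of reward-free LSVI-UCB [WDYS20] and is described in Appendix D.

**Algorithm 4** (`R-LSVI-Aggregate`). *Input:* $\varepsilon,\delta,\rho$, seed $r=(r_1,\dots,r_H)$.

1. Set $n=\tilde O(d^3H^6/\varepsilon^2)$, $M=\tilde O(d^3H^2/\rho^2)$, $\beta=\tilde O(d)$ and $B$ as in Appendix D.
2. Run the explorer $M$ times independently, for $n$ episodes each. Let $\Lambda_{h,i}=I+\sum\phi\phi^\top$ be the step-$h$ Gram matrix of run $i$.
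3. Set $V_{H+1}=0$. For $h=H,\dots,1$:
   - Let $\hat w_{h,i}=\Lambda_{h,i}^{-1}\sum\phi(s_h,a_h)\big(R_h(s_h,a_h)+V_{h+1}(s_{h+1})\big)$, summing over the episodes of run $i$.
   - Define $X_{h,i}$ by $X_{h,i}[w]=1+\|w-\hat w_{h,i}\|^2_{\Lambda_{h,i}}/(H\beta)^2$.
   - Let $\bar w_h$ be the output of Algorithm 3 on $X_{h,1},\dots,X_{h,M}$, with parameters $B$ and $\rho/(2H)$ and seed $r_h$.
   - Let $Q_h$ be $\langle\phi,\bar w_h\rangle$ clipped to $[0,H-h+1]$, and let $V_h=\max_aQ_h(\cdot,a)$.
4. Return the greedy policy of $(Q_h)_{h\in[H]}$.

**Theorem 4.2.** *Let $\varepsilon,\delta,\rho\in(0,1)$. On linear MDPs satisfying Assumption 2.2, Algorithm 4 is $\rho$-replicable and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde O(d^6H^8/(\rho^2\varepsilon^2))$ episodes. Its expected running time, in real arithmetic, is polynomial in $d,H,|\mathcal A|,1/\varepsilon,1/\rho$ and $\log(1/\delta)$.*

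Theorem 3.3(a) places $\bar w_h$ in a slightly enlarged confidence ellipsoid of at least one run. This is enough for accuracy, because every run covers all policies. Theorem 3.3(b) gives replicability by backward induction. The proof is in Appendix D.

### 4.3 A matching lower bound

**Theorem 4.3.** *Let $d\ge3$, $H\ge2$, $\varepsilon\le H/768$ and $\rho,\delta\le1/50$. Suppose an algorithm uses at most $N$ episodes. Suppose also that, on every $d$-dimensional linear MDP satisfying Assumption 2.2, it is $\rho$-replicable and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Then*
$$N\ge c\,\frac{d^2H^4}{\rho^2\varepsilon^2}.$$
*This holds already for two actions and one-hot features, and even if the output may be a mixture or a history-dependent policy.*

The hard family hides $\Theta(dH)$ small biases in its transitions. Accuracy forces the most likely output to follow the signs of these biases. Replicability confines the changes of that output to an $O(\rho)$ fraction of the parameter cube. The output probabilities must therefore have large gradients there, which requires large Fisher information. The proof is in Appendix E.

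The ratio between the bounds of Theorems 4.1 and 4.3 is $\tilde O(1+dH\rho^2)$. Within the common range of the two theorems, the sample complexity is thus $\tilde\Theta(d^2H^4/(\rho^2\varepsilon^2))$ whenever $\rho\le(dH)^{-1/2}$.

**Corollary 4.4.** *Consider tabular MDPs with $S,A,H\ge2$. Let $\varepsilon<\min\{1,H/768\}$, $\delta\le1/50$ and $\rho\le\min\{1/50,\,1/(A\sqrt{SH})\}$. The optimal number of episodes for replicable learning is $\tilde\Theta(S^2H^4/(\rho^2\varepsilon^2))$.*

*Proof.* Apply Theorem 3.2 with one-hot features, $d=SA$ and all $A^{SH}$ deterministic policies. The resulting bound is
$$\tilde O\Big(\frac{S^2H^4}{\rho^2\varepsilon^2}+\frac{S^3AH^5}{\varepsilon^2}+\frac{S^3A^2H^5}{\varepsilon}\Big),$$
and the first term dominates in the stated range. For the lower bound, use the family of Appendix E with $S-1$ ordinary states, duplicating an action if $A>2$. ∎

For comparison, [HLYY25] prove an upper bound of $S^2A\operatorname{poly}(H)/(\rho^2\varepsilon^2)$. Their episodic lower bound, converted to our units, is $\tilde\Omega(S^2H^3/(\rho^2\varepsilon^2))$ episodes. They show that the factor $A$ is necessary when all state-action pairs are sampled equally often. Corollary 4.4 shows that adaptive sampling removes this factor for small $\rho$.

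### 4.4 Limitations

At constant $\rho$, our upper and lower bounds differ by a factor $\tilde O(dH)$. The algorithm of Theorem 4.1 enumerates $\exp(\tilde O(dH))$ policies, and the polynomial-time algorithm is not optimal in $d$ or $H$. Our algorithms replicate their output, as Definition 2.3 requires. The algorithm of [EHK+25] also replicates the policies it deploys during training, and ours do not. We have not evaluated the algorithms experimentally.

## 5 Related work

**Linear function approximation.** Linear MDPs were introduced in [YW19, JYWJ20]. Without replicability, $\tilde O(d^2H^3/\varepsilon^2)$ episodes suffice for small $\varepsilon$ [HZZG23]. The estimator in Algorithm 1 is a truncated form of regression-based off-policy evaluation, and our martingale analysis follows the approach of [DJW20]. Wagenmaker and Jamieson [WJ22] eliminate policies using estimated feature expectations. Their bound has an additive term that depends on a reachability eigenvalue, which Theorem 3.1 avoids. Evaluation of many policies in linear contextual bandits is studied in [DCP26]. Our hard MDPs use the absorbing-goal construction of [ZGS21].

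**Replicability.** The closest works are [EHK+25] and [HLYY25]. From the latter we take the idea of averaging many runs of a non-replicable explorer.

Replicable selection through the exponential mechanism and correlated sampling appears in [GKM21, HLYY25], and adaptive sampling for replicability appears in [HIK+24]. Our bound on the number of near-maximizers is the stability argument for perturbed leaders [KV05], and it is related to the isolation lemma [MVV87]. What Algorithm 2 adds is to use this bound at every scale, which separates the cost of replicability from the cost of exploration. Algorithm 3 combines Lewis weights [CP15], correlated sampling [Hol07] and Gaussian perturbation, the last of which was used for replicability in [KVYZ23].

Our lower bound builds on the isoperimetric view of [HIK+24], the sign-estimation reduction of [HLYY25] and the fingerprinting lemma [BSU17]. Deb and Banerjee [DB26] use a related integration by parts over a cube to bound the regret of replicable multi-armed bandits.

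## 6 Conclusion and future work

For small $\rho$, replicable learning in linear MDPs takes $\tilde\Theta(d^2H^4/(\rho^2\varepsilon^2))$ episodes, and the rate $\rho^{-2}\varepsilon^{-2}$ is attainable in polynomial time. Two questions remain open. The first is whether the additive term $d^3H^5/\varepsilon^2$ can be removed, which would settle the problem for constant $\rho$. The second is whether a polynomial-time algorithm can match the lower bound in $d$ and $H$.

## Appendix A. Proofs of Section 3.1

### A.1 The estimation error as a martingale

Fix a round and condition on everything before it. Fix $\pi\in\mathcal U$ and the pilot episodes. Define
$$\psi_h=\mathbb E_\pi\big[\phi(s_h,a_h)\mathbf 1\{\text{the pairs at steps }1,\dots,h\text{ are known}\}\big].$$
Let $p$ be the probability that all $H$ pairs in an episode of $\pi$ are known, and let $v=\sum_h\langle\theta_h,\psi_h\rangle$. Since $\langle\phi,\mu_H(\mathcal S)\rangle=1$ everywhere,
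$$p=\langle\mu_H(\mathcal S),\psi_H\rangle,\qquad0\le V(\pi)-v\le H(1-p). \tag{3}$$
If $h\ge1$ and $Z_h<\infty$, then $\hat\psi_h\in\operatorname{range}(\Lambda_h)$, and so
$$\sum_i\alpha_{h,i}\phi_{h,i}=\hat\psi_h,\qquad\sum_i\alpha_{h,i}^2=\|\hat\psi_h\|^2_{\Lambda_h^+}. \tag{4}$$

**Lemma A.1.** *Fix $j\le H$ and matrices $B_1,\dots,B_j$ of equal size with $d$ columns, which may depend on the pilot episodes. For $h\le j$ put*
$$g_h(s)=\mathbb E_\pi\Big[\sum_{k=h}^jB_k\phi(s_k,a_k)\mathbf 1\{\text{the pairs at steps }h,\dots,k\text{ are known}\}\ \Big|\ s_h=s\Big].$$
*There is a random vector $D$ that equals $\sum_{h\le j}B_h(\hat\psi_h-\psi_h)$ on the event $\{Z_{j-1}\le z\}$ and has the following properties.*

*(i) If $\|g_h\|\le1$ everywhere for all $h$, then $\mathbb E\|D\|^2\le z$.*

*(ii) If every $g_h$ takes values in $[0,b]$, then $\Pr[|D|>b\gamma]\le2e^{-2L}$.*

*Proof.* Put $g_{j+1}=0$ and define
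$$\xi_{0,i}=g_1(s_{1,i})-\mathbb E_qg_1,\qquad\xi_{h,i}=g_{h+1}(s_{h+1,i})-P_hg_{h+1}(s_{h,i},a_{h,i}),$$
$$D=\sum_{h=0}^{j-1}\mathbf 1\{Z_h\le z\}\sum_i\alpha_{h,i}\xi_{h,i}.$$
By linearity of the MDP there are matrices $W_h$ with $P_hg_{h+1}=W_h\phi$, where $W_j=0$. Hence $g_h=(B_h+W_h)f_h$, and
$$S_h:=\sum_i\alpha_{h-1,i}g_h(s_{h,i})=(B_h+W_h)\hat\psi_h.$$
Suppose $Z_{j-1}\le z$. For $1\le h<j$, (4) gives
$$W_h\hat\psi_h=\sum_i\alpha_{h,i}P_hg_{h+1}(s_{h,i},a_{h,i})=S_{h+1}-\sum_i\alpha_{h,i}\xi_{h,i}.$$
Summing $B_h\hat\psi_h=S_h-W_h\hat\psi_h$ over $h\le j$ yields
$$\sum_{h\le j}B_h\hat\psi_h=S_1+\sum_{h=1}^{j-1}\sum_i\alpha_{h,i}\xi_{h,i}=\mathbb E_qg_1+D.$$
Since $\mathbb E_qg_1=\sum_{h\le j}B_h\psi_h$, the identity follows.

Let $\mathcal F_h$ be generated by the pilot episodes, the policies drawn for the main episodes, and all main states and actions up to step $h$. The variables $\alpha_{h,i}$ and $Z_h$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the $\xi_{h,i}$ are independent and centered. By (4) and the definition of $Z_h$,
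$$\sum_h\mathbf 1\{Z_h\le z\}\sum_i\alpha_{h,i}^2\le z\qquad\text{always.}$$
Orthogonality of martingale increments gives (i). In case (ii), each $\xi_{h,i}$ conditionally lies in an interval of length $b$. Hoeffding's lemma and the exponential supermartingale then give $\mathbb Ee^{\lambda D}\le e^{\lambda^2b^2z/8}$ for all real $\lambda$. Thus $\Pr[|D|>b\gamma]\le2e^{-2\gamma^2/z}=2e^{-2L}$. ∎

We use three instances of the lemma.

- $D^{\rm val}$ has $j=H$ and $B_h=\theta_h^\top$. Part (ii) applies with $b=H$.
- $D^{\rm kn}$ has $j=H$, $B_H=\mu_H(\mathcal S)^\top$ and all other $B_h=0$. Part (ii) applies with $b=1$.
- $D_j$, for $j\in[H]$, has $B_j=(\Gamma_j^+)^{1/2}$ and all other $B_h=0$. Part (i) applies, because known features satisfy $\|\phi\|_{\Gamma_j^+}\le1$.

### A.2 Progress in each round

We need a standard leverage bound. Let $x_0,\dots,x_n$ be i.i.d. in $\mathbb R^d$ and let $A=\sum_{i\ge1}x_ix_i^\top$. Then
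$$\mathbb E\min\{1,\|x_0\|^2_{A^+}\}\le2d/n. \tag{5}$$
To see this, put $t=\|x_0\|^2_{A^+}$. The leverage $\|x_0\|^2_{(A+x_0x_0^\top)^+}$ equals $t/(1+t)$, read as $1$ when $t=\infty$, and so it is at least $\frac12\min\{1,t\}$. The $n+1$ leverages are identically distributed and sum to at most $d$.

**Lemma A.2.** *In each round, a uniformly random $\pi\in\mathcal U$, independent of that round's episodes, is removed with probability at least $1/2$.*

*Proof.* An episode of this $\pi$ has the same distribution as each collected episode. Each of the following five events fails with probability at most $1/10$.

1. $1-p\le\gamma$. By (5) and a union bound over steps, $\mathbb E(1-p)\le2dH/n\le\gamma/10$. Apply Markov's inequality.
2. $\sum_h\mathbb E_\pi\min\{1,\|\phi(s_h,a_h)\|^2_{\Lambda_h^+}\}\le20dH/N$. This follows from (5) and Markov's inequality.
3. $\Gamma_h\preceq\Lambda_h/(40H)$ for all $h$. The matrix $\Lambda_h$ is a sum of $m$ independent copies of $\Gamma_h$. Exchangeability gives $\mathbb E\operatorname{tr}((\Lambda_h+\Gamma_h)^+\Gamma_h)\le d/m$. With probability at least $9/10$, these traces sum over $h$ to at most $10dH/m\le1/(80H)$. In that case $\Gamma_h\preceq(\Lambda_h+\Gamma_h)/(80H)$, which implies the claim.
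4. $\sum_j\|D_j\|^2\le10Hz$. This follows from Lemma A.1(i) and Markov's inequality.
5. $|D^{\rm kn}|\le\gamma$. This follows from Lemma A.1(ii), since $L\ge2$.

Assume all five events hold. We show by induction that $Z_j\le z$, starting from $Z_0=1/N\le z$.

Suppose $Z_{j-1}\le z$ and let $h\le j$. Both $\hat\psi_h$ and $\psi_h$ lie in $\operatorname{range}(\Gamma_h)$, because all known features do. By Lemma A.1 and event 3,
$$\|\hat\psi_h-\psi_h\|^2_{\Lambda_h^+}\le\frac{\|\hat\psi_h-\psi_h\|^2_{\Gamma_h^+}}{40H}=\frac{\|D_h\|^2}{40H}.$$
Event 3 also gives $\|\phi\|^2_{\Lambda_h^+}\le1$ for known features. By Jensen's inequality,
$$\|\psi_h\|^2_{\Lambda_h^+}\le\mathbb E_\pi\min\{1,\|\phi(s_h,a_h)\|^2_{\Lambda_h^+}\}.$$
Combining these bounds with events 2 and 4 and with $N\ge82dH/z$, we get
$$Z_j\le\frac1N+2\cdot\frac{20dH}N+2\cdot\frac{10Hz}{40H}\le\frac{41dH}N+\frac z2\le z.$$
Hence $Z_H\le z$. By (3), (4) and events 1 and 5,
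$$\sum_i\alpha_{H,i}=\langle\mu_H(\mathcal S),\hat\psi_H\rangle=p+D^{\rm kn}\ge1-2\gamma.$$
So $\pi$ is removed. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.2, the expected size of $\mathcal U$ after $L$ rounds is at most $|\mathcal C|2^{-L}\le\delta/2$. So $\mathcal U$ ends empty except with probability $\delta/2$.

By Lemma A.1(ii), the bounds $|D^{\rm val}|\le H\gamma$ and $|D^{\rm kn}|\le\gamma$ hold for all policies in all rounds, except with probability
$$4L|\mathcal C|e^{-2L}\le2\delta L(2/e^2)^L\le\delta/2.$$
On this event, consider a policy at the moment it is removed. By (4) and Lemma A.1, $\hat V(\pi)=v+D^{\rm val}$ and $p+D^{\rm kn}\ge1-2\gamma$. Thus $1-p\le3\gamma$, and (3) gives $|\hat V(\pi)-V(\pi)|\le4H\gamma=\Delta$.

Each of the $L$ rounds uses $n+N=O(dHL/\gamma^2+d^2H^3/\gamma)$ episodes, which gives the stated total. ∎

*Remark.* The proof also covers random rewards in $[0,1]$ with mean $R_h$, as in the tabular model of [HLYY25]. In $D^{\rm val}$, add the step-$h$ reward noise to $\xi_{h,i}$ and extend the sum to $h=H$. Each $\xi_{h,i}$ still lies conditionally in an interval of length $H$.

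## Appendix B. Proofs of Section 3.2

Let $F(\pi)=V(\pi)+\sigma G(\pi)$. Almost surely $F$ has a unique maximizer $\pi^\circ$ on $\Pi$. Put
$$\mathcal B(t)=\{\pi\in\Pi:F(\pi)\ge F(\pi^\circ)-\sigma t\}.$$

**Lemma B.1.** *For all $t\ge0$, $\mathbb E|\mathcal B(t)|\le e^t$.*

*Proof.* Fix $\pi$ and condition on the noise of all other policies. There is a threshold $x$ such that $\pi$ maximizes $F$ exactly when $G(\pi)\ge x$, and $\pi\in\mathcal B(t)$ exactly when $G(\pi)\ge x-t$. Since $\min\{1,e^{t-x}\}\le e^t\min\{1,e^{-x}\}$, we get $\Pr[\pi\in\mathcal B(t)]\le e^t\Pr[\pi=\pi^\circ]$. Sum over $\pi$. ∎

**Proof of Theorem 3.2.** Call a run *good* if all of its estimates have the requested accuracy. Each phase uses fresh episodes and fresh random bits, so a run is good with probability at least $1-\delta/2$.

In a good run $\pi^\circ$ is never eliminated, and each survivor of phase $j$ has $F(\pi)\ge F(\pi^\circ)-4\Delta_j$. As $4\Delta_j=\sigma t_{j+1}$,
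$$\pi^\circ\in\mathcal C_{j+1}\subseteq\mathcal B(t_{j+1}). \tag{6}$$

*Accuracy.* Phase $0$ is always executed, since $K_0\ge e^{2\ell}\ge|\Pi|$. The output of a good run therefore lies in $\mathcal B(t_1)$, where $\sigma t_1=\varepsilon/2$. With probability at least $1-\delta/2$, every $G(\pi)$ is at most $\ell$, so that $0\le\sigma G\le\varepsilon/2$. When both events hold, the output has value at least $\max_\Pi V-\varepsilon$.

*Replicability.* The variable $|\mathcal B(t)|-1$ is nonnegative and has mean at most $e^t-1$. Markov's inequality gives $\Pr[|\mathcal B(t_j)|>K_j]\le\rho/(8J)$ for each $j<J$. Since $t_J\le\rho/32$, it also gives $\Pr[|\mathcal B(t_J)|>1]\le\rho/16$.

If none of these events occurs, (6) shows that a good run completes all phases and returns $\pi^\circ$. Two runs with the same seed have the same $\pi^\circ$. They therefore disagree with probability at most $\rho/8+\rho/16+\delta\le\rho$.

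*Episodes.* Let $\lambda=\log(J/\delta)$. Every executed phase has $|\mathcal C_j|\le K_j$.

If $t_j\ge1$, the parameter $L$ of Algorithm 1 is $O(t_j+\lambda)=O(t_j\lambda)$. Hence $L/\Delta_j=O(\lambda/\sigma)$, and by Theorem 3.1 the phase costs
$$O\big(dH^3\lambda^2/\sigma^2+d^2H^4\lambda/\sigma\big).$$
If $t_j<1$, then $K_j\le1+16Jt_j/\rho$. Also $t_j>\rho/32$, because $j<J$. By Hoeffding's inequality, the phase costs
$$O\Big(\frac{K_jH^2\lambda}{\Delta_j^2}\Big)=O\Big(\frac{H^2\lambda}{\sigma^2}\Big(\frac1{t_j^2}+\frac J{\rho t_j}\Big)\Big)=O\Big(\frac{JH^2\lambda}{\sigma^2\rho^2}\Big).$$
Sum over the $J$ phases and substitute $\sigma=\varepsilon/(2\ell)$. ∎

## Appendix C. Proofs of Section 3.3

We use the Thompson metric
$$\operatorname{dist}(Y,Y')=\inf\{t\ge0:e^{-t}Y\preceq Y'\preceq e^tY\},$$
which is complete on positive definite matrices.

### C.1 The shared sampler

Suppose $Y$ is a positive multiple of an admissible matrix. Then the mean of $\mathcal N_Y$ has norm at most $B$, and its covariance has eigenvalues in $[1/(dB^2),B^2/d]$. The conditional law of $w_i$ given $w_{<i}$ is therefore a Gaussian whose variance lies in the same interval and whose mean has size at most $B+B^4(B+\|w_{<i}\|)$.

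Let $\nu$ be the standard Cauchy density. For a suitable absolute constant $C$, the conditional density $p$ satisfies $p\le\Xi\nu$, where
$$\Xi=(dB)^C(1+\|w_{<i}\|^2).$$
Note that $\Xi$ does not depend on $Y$.

For each coordinate, the seed supplies an independent i.i.d. sequence $(y_t,u_t)$ with $y_t\sim\nu$ and $u_t$ uniform on $[0,1]$. The sampler sets $w_i$ to the first $y_t$ with $u_t\Xi\nu(y_t)\le p(y_t)$. Its output has law $\mathcal N_Y$. Its expected running time is polynomial in $d$ and $B$, because $\mathbb E\|w\|^2\le2B^2$.

**Lemma C.1.** *Let $Y,Y'$ be positive multiples of admissible matrices with $\operatorname{dist}(Y,Y')\le\kappa\le1/10$. With a shared seed, the two samples differ with probability $O(d\kappa)$.*

*Proof.* We first bound $\mathrm{KL}(\mathcal N_Y\|\mathcal N_{Y'})$. A common rescaling and an affine change of $w$ preserve both the distance and the divergence. For this calculation we may thus take $Y=I$, so that $\mathcal N_Y=\mathcal N(0,I/d)$. Write
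$$Y'=\begin{pmatrix}a&v^\top\\v&A\end{pmatrix},\qquad\|Y'-I\|\le2\kappa.$$
The mean of $\mathcal N_{Y'}$ is $x=-A^{-1}v$, of norm $O(\kappa)$. Its covariance is $(a-v^\top A^{-1}v)A^{-1}/d=(I+E)/d$, where the eigenvalues $e_i$ of $E$ satisfy $|e_i|\le4\kappa$. Hence
$$\mathrm{KL}=\frac12\sum_i\Big(\frac1{1+e_i}-1+\log(1+e_i)\Big)+\frac d2\,x^\top(I+E)^{-1}x=O(d\kappa^2).$$

Now suppose the two samplers agree before coordinate $i$, and let $p,p'$ be their conditional densities. They use the same $\Xi$. The first proposal accepted by either sampler is accepted by both with probability
$$\frac{\int\min(p,p')}{\int\max(p,p')}\ge1-2\,\mathrm{TV}(p,p').$$
Sum over the first coordinate at which they disagree. By Pinsker's inequality, Cauchy–Schwarz and the chain rule for KL divergence, the probability of disagreement is at most
$$\sum_i\mathbb E_{w\sim\mathcal N_Y}\,2\,\mathrm{TV}\big(p(\cdot\mid w_{<i}),p'(\cdot\mid w_{<i})\big)\le\sqrt{2d\cdot\mathrm{KL}}=O(d\kappa).\qquad∎$$

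### C.2 Proof of Theorem 3.3

The final $Y$ is a positive combination of the $X_i$. It is therefore a multiple of an admissible matrix, and the running time follows from Section C.1.

*(a)* Rescale $Y$ to a convex combination of the $X_i$. Then $m_Y\le Y[w^*]\le2$, and
$$\min_iX_i[w]\le Y[w]=m_Y(1+\chi_d^2/d).$$
With probability at least $1-\delta$, the chi-squared variable is at most $2d+3\log(1/\delta)$. This gives the claim.

*(b)* Let $\hat T$ be the map in step 2, and let $T(Y)=\mathbb E_{X\sim\mathcal D}[\operatorname{tr}(Y^{-1}X)^{1/k-1}X]$. If $\operatorname{dist}(Y,Y')=t$, each scalar weight changes by a factor of at most $e^{(1-1/k)t}$. So $T$ and $\hat T$ are contractions with factor $1-1/k$. Let $Y^*$ and $\hat Y$ be their fixed points. For every $Y_0$, the contraction property gives
$$\operatorname{dist}(Y_0,\hat Y)\le k\operatorname{dist}(Y_0,\hat TY_0). \tag{7}$$
We have $\operatorname{dist}(I,\hat TI)\le\log((d+1)B^2)$. By (7) and the number of iterations, the final iterate is within $\kappa/2$ of $\hat Y$.

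Put $\tau(X)=\operatorname{tr}((Y^*)^{-1}X)$ and
$$\tilde X=\tau(X)^{1/k-1}(Y^*)^{-1/2}X(Y^*)^{-1/2}.$$
The fixed-point equation says $\mathbb E\tilde X=I$. Taking traces gives $\mathbb E\,\tau(X)^{1/k}=d+1$. Any two admissible matrices satisfy $X\preceq B^2X'$, so $\tau(X)\le B^2\tau(X')$. Consequently
$$\|\tilde X\|\le\operatorname{tr}\tilde X=\tau(X)^{1/k}\le B^{2/k}(d+1)\le e(d+1).$$
For $t\le1$, the matrix Chernoff bound [Tro12] now gives
$$\Pr\Big[\Big\|\frac1M\sum_i\tilde X_i-I\Big\|>t\Big]\le2(d+1)\exp\Big(-\frac{Mt^2}{3e(d+1)}\Big).$$
Take $t=\kappa/(4k)$. By the assumption on $M$, with probability at least $1-\rho/2$ we have $\operatorname{dist}(Y^*,\hat TY^*)\le2t$. Then (7) gives $\operatorname{dist}(Y^*,\hat Y)\le\kappa/2$, and the final iterate is within $\kappa$ of $Y^*$.

The matrix $Y^*$ is also a multiple of an admissible matrix. Define $w^\circ(\mathcal D,r)$ to be the sampler's output on $Y^*$. If the constant $c$ in $\kappa=c\rho/d$ is small enough, Lemma C.1 bounds the remaining probability of disagreement by $\rho/2$. ∎

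## Appendix D. Proofs of Section 4.2

We set
$$\delta'=\frac\delta{M+H},\qquad\iota=\log\frac{2dHn}{\delta'},\qquad\beta=C_1d\sqrt\iota,\qquad B=(n+1)(H\beta)^2(1+2Hn)^2.$$
We require $n\ge C_2d^3H^6\iota^3/\varepsilon^2$, and we require $M$ to satisfy Theorem 3.3(b) with parameter $\rho/(2H)$. Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The two requirements involve $n$ and $M$ on their right-hand sides only through logarithms. They can therefore be met with the sizes stated in Algorithm 4.

### D.1 The explorer

In episode $t\le n$, let $\Lambda_h^t=I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top$, where $\phi_h^\tau$ is the step-$h$ feature of episode $\tau$. Let $b_h^t(s,a)=\beta\|\phi(s,a)\|_{(\Lambda_h^t)^{-1}}$, and for a function $f$ on states write
$$u_h^t(f)=(\Lambda_h^t)^{-1}\sum_{\tau<t}\phi_h^\tau f(s_{h+1}^\tau).$$
Starting from $U_{H+1}^t=0$, the explorer computes
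$$U_h^t(s)=\max_a\ \operatorname{clip}_{[0,1]}\big(\langle\phi(s,a),u_h^t(U_{h+1}^t)\rangle+2b_h^t(s,a)\big)$$
and plays the maximizing actions. It is deterministic and runs in polynomial time. Write $\Lambda_h=\Lambda_h^{n+1}$.

**Lemma D.1.** *With probability at least $1-\delta'$, a run of the explorer has both of the following properties.*

*(i) For all policies $\pi$ and all $h$,*
$$\mathbb E_\pi\min\{1,\beta\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\}\le C\beta H\sqrt{d\iota/n}.$$

*(ii) For all $h$ and all $f=\operatorname{clip}_{[0,H']}(\max_a\langle\phi(\cdot,a),w\rangle)$ with $1\le H'\le H$ and $\|w\|\le n$, the ridge estimate $\hat w$ with targets $R_h+f$ satisfies $\|\hat w-w_h(f)\|_{\Lambda_h}\le H\beta$.*

*Proof.* Let $\mathcal G$ be the class of functions
$$s\mapsto\operatorname{clip}_{[0,1]}\big(\max_a(\langle\phi(s,a),u\rangle+\|\phi(s,a)\|_A)\big),\qquad\|u\|\le n,\quad0\preceq A\preceq4\beta^2I.$$
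It contains every $U_h^t$, and it contains $f/H'$ for every $f$ in (ii). Two members differ in supremum norm by at most $\|u-u'\|+\|A-A'\|^{1/2}$. Since $\beta\le n$, the $(1/n)$-covering number $N_{\mathcal G}$ satisfies $\log N_{\mathcal G}=O(d^2\iota)$.

We apply the uniform self-normalized bound [JYWJ20, Lemma D.4] at each step. It states that, with probability at least $1-\delta'/2$, for all $h$, all $t\le n+1$ and all $f\in\mathcal G$,
$$\Big\|\sum_{\tau<t}\phi_h^\tau\big(f(s_{h+1}^\tau)-P_hf(s_h^\tau,a_h^\tau)\big)\Big\|^2_{(\Lambda_h^t)^{-1}}\le2d\log(n+1)+4\log\frac{2HN_{\mathcal G}}{\delta'}+8.$$
The ridge bias has $\Lambda_h^t$-norm at most $\|\int f\,d\mu_h\|\le\sqrt d$. For $C_1$ large enough, it follows that
$$\Big\|u_h^t(f)-\int f\,d\mu_h\Big\|_{\Lambda_h^t}\le\beta/2\qquad\text{for all }f\in\mathcal G. \tag{8}$$
Regressing the rewards adds only a bias of $\Lambda_h$-norm at most $\|\theta_h\|\le\beta/2$. Scaling (8) by $H'$ therefore proves (ii).

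By (8), $|\langle\phi,u_h^t(U_{h+1}^t)\rangle-P_hU_{h+1}^t|\le b_h^t$. For every action $a$, this gives
$$U_h^t(s)\ge\max\big\{P_hU_{h+1}^t(s,a),\ \min\{1,b_h^t(s,a)\}\big\}.$$
Since $b_h^t\ge b_h^{n+1}$, we obtain $\mathbb E_qU_1^t\ge\mathbb E_\pi\min\{1,b_h^{n+1}(s_h,a_h)\}$ for all $\pi,h,t$.

At the pairs actually played, $U_h^t\le P_hU_{h+1}^t+3b_h^t$. Telescope this inequality and apply Azuma's inequality. With probability at least $1-\delta'/2$, on the event (8),
$$\sum_{t\le n}\mathbb E_qU_1^t\le3\sum_{t,h}b_h^t(s_h^t,a_h^t)+O(\sqrt{nH\iota})=O(\beta H\sqrt{nd\iota}).$$
The last step uses Cauchy–Schwarz and the elliptical potential bound $\sum_t\|\phi_h^t\|^2_{(\Lambda_h^t)^{-1}}\le2d\log(1+n)$ [APS11]. Dividing by $n$ proves (i). ∎

### D.2 Proof of Theorem 4.2

We always have $\|\hat w_{h,i}\|\le2Hn$ and $I\preceq\Lambda_{h,i}\preceq(n+1)I$. The linear map taking $(1,w)$ to $(1,w-\hat w_{h,i})$ has norm at most $1+2Hn$, and so does its inverse. Hence every $X_{h,i}$ is admissible. The algorithm uses $nM=\tilde O(d^6H^8/(\rho^2\varepsilon^2))$ episodes. Its running time follows from Theorem 3.3, since $B$ is polynomially bounded.

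*Accuracy.* With probability at least $1-M\delta'$, all $M$ runs satisfy Lemma D.1. We proceed backward in $h$. Suppose $V_{h+1}$ has the form in Lemma D.1(ii), as $V_{H+1}=0$ does. Then $w^*=w_h(V_{h+1})$ satisfies $X_{h,i}[w^*]\le2$ for all $i$.

The seed $r_h$ is independent of these inputs. By Theorem 3.3(a) and the triangle inequality, except with probability $\delta'$ there is an index $i$ such that
$$\|\bar w_h-w^*\|_{\Lambda_{h,i}}\le C\sqrt\iota\,H\beta.$$
In particular $\|\bar w_h\|\le2H\sqrt d+C\sqrt\iota H\beta\le n$, so the induction continues.

Let $e_h=R_h+P_hV_{h+1}-Q_h$. Because $R_h+P_hV_{h+1}$ takes values in $[0,H-h+1]$, clipping only reduces the error. Thus
$$|e_h|\le\min\{H,|\langle\phi,\bar w_h-w^*\rangle|\}\le C\sqrt\iota\,H\min\{1,\beta\|\phi\|_{\Lambda_{h,i}^{-1}}\}.$$
For every policy $\pi$, telescoping gives $V(\pi)-\mathbb E_qV_1\le\sum_h\mathbb E_\pi e_h(s_h,a_h)$, with equality for the greedy policy $\hat\pi$. By Lemma D.1(i),
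$$V^*-V(\hat\pi)\le2\sum_h\max_\pi\mathbb E_\pi|e_h|=O\big(H^3\beta\iota\sqrt{d/n}\big)\le\varepsilon.$$
The total failure probability is at most $(M+H)\delta'=\delta$.

*Replicability.* We define an ideal sequence that depends only on the MDP and on $r$. Let $V^\circ_{H+1}=0$. Given $V^\circ_{h+1}$, let $\mathcal D_h$ be the law of the matrix built at step $h$ from one fresh run of the explorer, using $V^\circ_{h+1}$ in the targets. Set $w_h^\circ=w^\circ(\mathcal D_h,r_h)$, and obtain $V_h^\circ$ from $w_h^\circ$ as in the algorithm.

Let $X^\circ_{h,1},\dots,X^\circ_{h,M}$ be built from the actual data, but with $V^\circ_{h+1}$ in the targets. Given $r_{h+1},\dots,r_H$, these matrices are i.i.d. from $\mathcal D_h$ and independent of $r_h$. By Theorem 3.3(b), Algorithm 3 maps them to $w_h^\circ$ except with probability $\rho/(2H)$.

A union bound makes this hold for all $h$ with probability at least $1-\rho/2$. On that event, backward induction gives $X_{h,i}=X^\circ_{h,i}$ and $\bar w_h=w_h^\circ$ for every $h$. Two runs with the same seed therefore agree with probability at least $1-\rho$. ∎

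## Appendix E. Proof of Theorem 4.3

### E.1 The hard family

Set
$$S=\lfloor(d-1)/2\rfloor\ge d/4,\qquad K=\lfloor H/2\rfloor\ge H/3,\qquad m=SK,\qquad b=\frac{64\varepsilon}{KH}\le\frac1{4H}.$$
There are $S$ ordinary states, one absorbing goal state, and two actions $a\in\{-1,1\}$. The reward is $1$ at the goal and $0$ elsewhere. The initial state is a uniformly random ordinary state.

For $u\in[-b,b]^{[K]\times[S]}$, define $\mathcal M_u$ as follows. At a step $h\le K$, action $a$ in ordinary state $s$ leads to the goal with probability
$$\frac1{2H}+a\,u_{h,s}\in\Big[\frac1{4H},\frac3{4H}\Big],$$
and otherwise to a uniformly random ordinary state. After step $K$, an ordinary state always leads to a uniformly random ordinary state.

Give each ordinary state-action pair its own standard basis vector as its feature, and give the goal one more. This uses $2S+1\le d$ coordinates and makes $\mathcal M_u$ a linear MDP satisfying Assumption 2.2.

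**Lemma E.1.** *Each policy $y$ has an associated vector $x(y)\in[-1,1]^m$, not depending on $u$, with the following property. If $y$ is $\varepsilon$-optimal in $\mathcal M_u$, then*
$$\langle u,x(y)\rangle\ge\|u\|_1-bm/8.$$

*Proof.* Run $y$ in a reference process whose states are always independent, uniformly random ordinary states. Let $x_{h,s}(y)$ be the mean action at step $h$ in this process, given $s_h=s$.

In $\mathcal M_u$, the probability of ever reaching the goal from an ordinary state is at most $3K/(4H)\le3/8$. For $h\le K$, the value $V^*_{h+1}$ is therefore $H-h$ at the goal and at most $\frac38(H-h)$ elsewhere. The difference is at least $H/4$, and so
$$V_h^*(s)-Q_h^*(s,a)\ge\frac H4\big(|u_{h,s}|-a\,u_{h,s}\big)\ge0.$$
The probability of a goal-free history in $\mathcal M_u$ is its reference probability times the product of the probabilities of missing the goal. That product is at least $5/8\ge1/2$. Hence (2) gives
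$$V^*-V(y)\ge\frac H{8S}\big(\|u\|_1-\langle u,x(y)\rangle\big).$$
The claim follows because $8S\varepsilon/H=bm/8$. ∎

### E.2 Sensitivity of the output

Fix the seed $r$. The algorithm is now deterministic and has finitely many possible transcripts. Let $f_y(u)$ be the probability that it outputs $y$ on $\mathcal M_u$. This is a polynomial in $u$.

**Lemma E.2.** *For all $y$ and $u$, $\|\nabla f_y(u)\|\le\frac12\sqrt{\mathcal I}$, where $\mathcal I=8NH/S$.*

*Proof.* Fix a unit vector $v$. Let $\zeta$ be the derivative in direction $v$ of the log-likelihood of the transcript. It is a sum of martingale differences, one for each transition out of an ordinary state at a step $h\le K$.

A transition from $s$ at step $h$ with goal probability $p$ contributes conditional variance $v_{h,s}^2/(p(1-p))\le8Hv_{h,s}^2$. Whatever the algorithm does, each episode is in state $s$ at step $h$ with probability at most $1/S$. So $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\mathcal I$. It follows that
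$$\langle\nabla f_y,v\rangle=\operatorname{Cov}(\mathbf 1\{\text{output}=y\},\zeta)\le\tfrac12\sqrt{\mathcal I}.\qquad∎$$

### E.3 Completing the proof

Let $\chi(t)=\operatorname{clip}_{[0,1]}(4t-2)$. For each seed, define the Lipschitz map
$$g(u)=\sum_y\chi(f_y(u))\,x(y).$$
At most one output has $f_y(u)>1/2$. So at most one term is nonzero, and $\|g\|_\infty\le1$. Draw $u$ uniformly from the cube, independently of $r$. We bound $\mathbb E\langle u,g(u)\rangle$ from both sides.

*Lower bound.* Let $\mathcal E$ be the event $\max_yf_y(u)<3/4$. Given $(u,r)$, two runs disagree with probability $1-\sum_yf_y^2\ge1-\max_yf_y$. Replicability therefore gives $\Pr[\mathcal E]\le4\rho$.

By accuracy, the probability that some $y$ has $f_y(u)\ge3/4$ without being $\varepsilon$-optimal is at most $4\delta/3$. Outside these two events, $g(u)=x(y)$ for an $\varepsilon$-optimal $y$. In every case $\langle u,g\rangle\ge\|u\|_1-2bm$. Using Lemma E.1, $\mathbb E\|u\|_1=bm/2$ and $\rho,\delta\le1/50$, we get
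$$\mathbb E\langle u,g(u)\rangle\ge\frac{bm}2-\frac{bm}8-2bm\Big(4\rho+\frac{4\delta}3\Big)\ge\frac{bm}8. \tag{9}$$

*Upper bound.* Integration by parts in each coordinate gives
$$\mathbb E\langle u,g(u)\rangle=\mathbb E\sum_{i=1}^m\frac{b^2-u_i^2}2\,\partial_ig_i(u).$$
Almost everywhere, the sum vanishes unless some $y$ has $1/2<f_y(u)<3/4$. In that case $y$ is unique and $\mathcal E$ holds. By Cauchy–Schwarz and Lemma E.2, the sum then satisfies
$$4\sum_i\frac{b^2-u_i^2}2\,x_i(y)\,\partial_if_y(u)\le2b^2\sqrt m\,\|\nabla f_y(u)\|\le b^2\sqrt{m\mathcal I}.$$
Hence $\mathbb E\langle u,g(u)\rangle\le4\rho b^2\sqrt{m\mathcal I}$.

Comparing with (9) gives $\mathcal I\ge m/(1024\rho^2b^2)$. Substituting the definitions of $\mathcal I$, $m$ and $b$ yields
$$N\ge\frac{S^2K^3H}{2^{25}\rho^2\varepsilon^2}\ge c\,\frac{d^2H^4}{\rho^2\varepsilon^2}.\qquad∎$$
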